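# A Counting Approach to Compression Coefficients for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Von Luxburg, Bousquet and Schölkopf (2004) derived five compression coefficients for support vector machines (SVMs). These bound the description length of the training labels in terms of the margin, the spectrum of the kernel matrix, and the number of support vectors. We give a short proof of all five bounds, with the original constants, which constructs no covering. The sender sorts the labelings by margin and transmits the rank of the correct one. A comparison of volumes bounds this rank and yields the first two coefficients. The other three follow from the optimality conditions of the SVM.

**Keywords:** Support vector machine, compression coefficient, margin, volume argument

## 1. Introduction

A classifier that fits a training set $(x_i,y_i)_{i=1,\dots,m}$ is a description of the labels for anyone who knows the patterns. The length of this description in bits, divided by $m$, is called a compression coefficient. Risk bounds of Vapnik (1998, Section 6.2) and Blum and Langford (2003) suggest selecting the model for which it is smallest.

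Von Luxburg et al. (2004) carried out this program for SVMs. The two numbered theorems in their paper are these risk bounds, quoted as motivation. Their own main result, which is our subject, is that the labels can be coded with each of the following coefficients:

$$
\begin{aligned}
mC_1&=\log^*n_1+\log n_1+(r+l+2)\log m+r, &\quad n_1&=2\lceil \pi R/\rho\rceil^{d-1},\\
mC_2&=\log^*n_2+\log n_2+(r+l+2)\log m+r, & n_2&=\textstyle\prod_{j=1}^d\lceil 2\sqrt{\lambda_j}/\rho\rceil,\\
mC_3&=\log^*n_3+\log n_3+(r+l+s+3)\log m+r,\\
mC_4&=\log^*n_4+\log n_4+(r+l+s+4)\log m+r,\\
mC_5&=(s+l+2)\log m+s.
\end{aligned}
$$

Here $\rho$ is the margin, $R$ the radius of the data, $\lambda_1,\dots,\lambda_d$ the positive eigenvalues of the kernel matrix, and $s$ the number of support vectors. There are $r$ patterns in the "rotation region" around the hyperplane and $l$ misclassified patterns outside it. The codebook sizes $n_3,n_4$ are positive integers whose values we will not need. The central coefficient is $C_2$, which performed best in the original experiments.

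**Theorem 1 (Codes 1–5 in von Luxburg et al., 2004)** *For each $j\in\{1,\dots,5\}$ there is a prefix code for $\{\pm1\}^m$, determined by the patterns alone, with the following property. For every label vector $y$ and every nonzero SVM solution for $y$, the codeword of $y$ has at most $\lceil mC_j\rceil$ bits. For $j=1,2$ this holds for every hyperplane through the origin and every $\rho>0$.*

The ceiling is the rounding to whole bits that the original formulas suppress.

The original derivation is the only earlier one we know. It covers a sphere by induction on the dimension, encloses the data in an ellipsoid, covers the ellipsoid by a grid, and rounds the hyperplane to a center of the covering. For $C_3$ and $C_4$ it repeats this after one or two projections. Two steps are incomplete. The rounding on the ellipsoid is justified by a planar picture. Moreover, the proof of Proposition 5 there asserts that $\prod_j\lceil 2c_j/\rho\rceil$ balls of radius $\rho$ cover a box with sides $2c_j$. This fails for $d=5$ and $c_j=\rho/2$, where one ball would have to contain a cube of diameter $\sqrt5\rho$. Our proof needs neither step, and we make no claim about covering numbers.

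We borrow several ideas. Counting the labelings whose margin is at least the observed one belongs to the luckiness framework of Shawe-Taylor et al. (1998). Kernel eigenvalues were connected to covering numbers by Williamson et al. (1999). Discarding the short axes of an ellipsoid and comparing volumes is classical (cf. Dumer et al., 2004; Allard and Bölcskei, 2025; Finski, 2026, Proposition 2.2), as is enclosing a sum of ellipsoids in an ellipsoid (cf. Chirikjian and Shiffman, 2021). The usual volume estimate for coverings loses a constant factor per axis compared with $n_2$. We avoid this loss by counting labelings directly and by a suitable change of variables. Our last code combines sample compression (Floyd and Warmuth, 1995) with the piecewise linearity of the SVM solution in the soft margin parameter (cf. Hastie et al., 2004).

Section 2 contains the whole proof. Section 3 checks our formula for the rotation region against the original geometric description.

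We close this section with the notation. Logarithms are to base 2, and $\log^*n=\log n+\log\log n+\dots$ is summed over its positive terms, so $\log^*n\ge\log n$. The $m\ge2$ patterns are vectors in the feature space. We identify their span with $\mathbb R^d$ and write $X$ for the matrix with rows $x_i$. The kernel matrix $XX^\top$ has the same positive eigenvalues as $X^\top X$, so we can choose orthonormal coordinates in which $X^\top X=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. As in the original paper, all hyperplanes pass through the origin. The *data domain* is

$$E=\Big\{x\in\mathbb R^d:\ \sum_j (x^{(j)}/c_j)^2\le1\Big\},$$

where $x^{(j)}$ is the $j$-th coordinate of $x$, with $c_j=R$ for $C_1$ and $c_j=\sqrt{\lambda_j}$ for $C_2$. Let $z_i$ be the positive multiple of $x_i$ on the boundary of $E$, or $z_i=0$ if $x_i=0$. Given a unit normal vector $\omega$ and $\rho>0$, the pattern $x_i$ lies in the *rotation region* if $|\langle\omega,z_i\rangle|<\rho$. For $C_3,C_4,C_5$ we use only that $r,l\ge0$.

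## 2. Compression Coefficients by Counting

Sender and receiver both know the patterns, and the sender transmits a message in several parts. We may assign a cost of $L(v)$ bits to the value $v$ of a part whenever $\sum_v2^{-L(v)}\le1$, the sum running over the values possible given the earlier parts. The total costs of the messages then satisfy the same inequality. By Kraft's theorem (Cover and Thomas, 1991, Section 5.2), there is a prefix code whose lengths are these totals rounded up. If several messages describe the same labels, the sender uses the shortest.

Apart from fixed-length fields, we need two kinds of parts.

- A positive integer $k$ costs $2\log k+1$ bits, because $\sum_k k^{-2}<2$.
- A set $S\subseteq\{1,\dots,m\}$ whose elements each carry one of $q$ marks costs $|S|\log m+3q/2$ bits, because
$$\sum_{t=0}^m\binom mt q^t m^{-t}=(1+q/m)^m\le e^q<2^{3q/2}.$$

The first code exploits the fact that few labelings have a large margin. For $I\subseteq\{1,\dots,m\}$, define the margin of a labeling $u\in\{\pm1\}^I$ as

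$$\max_{\|\omega\|=1}\ \min_{i\in I}\ u_i\langle\omega,z_i\rangle ,$$

with the value $+\infty$ if $I$ is empty. Both parties can list the labelings of $I$ by decreasing margin, breaking ties lexicographically.

**Code A** *Given $\omega$ and $\rho$, the sender forms the set $S=\{i:y_i\langle\omega,z_i\rangle<\rho\}$, which has $r+l$ elements, and its complement $I$. The message consists of*

- *the set $S$, marked with its labels ($(r+l)\log m+3$ bits),*
- *the rank $k$ of $(y_i)_{i\in I}$ in the list for $I$ ($2\log k+1$ bits).*

*The receiver reads the labels on $S$ from the first part and finds the others at position $k$ of the list.*

Let $N$ be the number of labelings of $I$ with margin at least $\rho$. They come first in the list and include the true labeling, so $k\le N$. Hence Code A costs at most

$$2\log N+(r+l)\log m+4\quad\text{bits.}\tag{1}$$

To bound $N$, choose for each of these labelings a unit vector attaining its margin. Let $\omega,\omega'$ be the vectors chosen for two different labelings, and put $h=(\omega-\omega')/2$. At an index $i$ where the labelings disagree, we have $|\langle h,z_i\rangle|\ge\rho$. As $z_i\in E$, the Cauchy–Schwarz inequality gives $\langle h,z_i\rangle^2\le\sum_jc_j^2h_j^2$. Writing $a_j=c_j/\rho$, we obtain

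$$\sum_j a_j^2h_j^2\ \ge\ 1\ \ge\ \sum_jh_j^2.\tag{2}$$

Both of our counts follow from (2). We begin with the ball.

**Proposition 2 (Labelings in a ball)** *If $c_j=R$ for all $j$, then $N\le2\lceil 2R/\rho\rceil^{d-1}$.*

**Proof** Put $a=R/\rho$. If $a<1$, then (2) is impossible and $N\le1$. Otherwise, (2) shows that the open unit balls around the $N$ points $a\omega$ are disjoint. They lie in the shell with radii $a-1$ and $a+1$. Comparing volumes gives

$$N\le(a+1)^d-(a-1)^d=2\sum_{t\text{ odd}}\binom dt a^{d-t}\le2^da^{d-1}.\qquad\blacksquare$$

For a general ellipsoid, the short axes must not contribute to the count. The following change of variables removes them.

**Proposition 3 (Labelings in an ellipsoid)** *With $J=\{j:c_j>\rho/\sqrt2\}$, we have*

$$N\le\prod_{j\in J}\frac{2c_j}{\rho}.$$

**Proof** By (2), $\sum_j(2a_j^2-1)h_j^2\ge1$, and the terms with $j\notin J$ are nonpositive. If $J$ is empty, it follows that $N\le1$. Otherwise put $b_j=\sqrt{2a_j^2-1}$ for $j\in J$. Then $\sum_{j\in J}b_j^2h_j^2\ge1$, so the open unit balls in $\mathbb R^J$ around the $N$ points $(b_j\omega_j)_{j\in J}$ are disjoint.

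A point of such a ball has coordinates $b_j\omega_j+v_j$ with $\|v\|<1$. Applying Cauchy–Schwarz to each coordinate gives

$$\sum_{j\in J}\frac{(b_j\omega_j+v_j)^2}{(2a_j)^2}\le\sum_{j\in J}\frac{(b_j^2+1)(\omega_j^2+v_j^2)}{4a_j^2}=\frac12\sum_{j\in J}(\omega_j^2+v_j^2)\le1.$$

Thus all $N$ balls lie in the ellipsoid with semi-axes $2a_j$, whose volume is $\prod_{j\in J}2a_j$ times that of a unit ball. ■

For $j=1,2$ the propositions give $N\le n_j$, and hence $2\log N\le\log^*n_j+\log n_j$. If $m\ge4$, then $4\le2\log m$, so (1) is at most $mC_j$. If $m<4$, the uncompressed labels suffice, because $m\le2\log m\le mC_j$. This proves Theorem 1 for $C_1$ and $C_2$.

The remaining coefficients pay for naming the support vectors, after which little else has to be sent. The SVM with soft margin parameter $C>0$ minimizes

$$\tfrac12\|w\|^2+C\sum_i\max\{0,\,1-y_i\langle w,x_i\rangle\}.$$

Its optimality conditions state that $w=\sum_i\alpha_iy_ix_i$ with $0\le\alpha_i\le C$, where

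$$\alpha_i=0\ \Rightarrow\ y_i\langle w,x_i\rangle\ge1,\qquad 0<\alpha_i<C\ \Rightarrow\ \langle w,x_i\rangle=y_i.\tag{3}$$

The support vectors are the $s$ patterns with $\alpha_i>0$, and $s\ge1$ since $w\ne0$. Call a support vector *bounded* if $\alpha_i=C$ and *free* otherwise. We do not assume that the receiver knows $C$.

**Proposition 4 (Labelings with given support vectors)** *Fix the support vectors, their labels, and which of them are bounded. At most $m$ label vectors are compatible with this information, over all values of $C$.*

**Proof** Let $V$ be the span of the free support vectors. The equations in (3) determine the projection $p$ of $w$ onto $V$. The projection of $w$ onto $V^\perp$ is $Cg$, where $g$ is the projection of $\sum_{i\text{ bounded}}y_ix_i$ onto $V^\perp$. So $w=p+Cg$ with $p$ and $g$ known.

By (3), each of the other $m-s$ labels is the sign of the nonzero number $\langle p+Cg,x_i\rangle$. As functions of $C$, these numbers are affine and not identically zero. Their zeros cut the line into at most $m-s+1\le m$ intervals, and on each interval all signs are constant. ■

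The proof also covers the hard margin SVM, where all support vectors are free and $w=p$.

**Code B** *The message consists of*

- *the set of support vectors, each marked with its label and as free or bounded ($s\log m+6$ bits),*
- *the position of $y$ in the lexicographic list of compatible label vectors ($\log m$ bits).*

*The receiver builds the list from the first part and looks up $y$.*

For $m\ge8$ the cost is

$$(s+1)\log m+6\le(s+3)\log m\le\min\{mC_3,mC_4\}.$$

For $C_5$, we mark the set with the labels only and send $s$ plain bits to say which support vectors are bounded. The cost becomes

$$(s+1)\log m+3+s\le(s+2)\log m+s\le mC_5.$$

For $m<8$ the uncompressed labels suffice, because $m\le3\log m\le mC_j$ for $j=3,4,5$. Finally, in both codes every label vector has some message, namely one that lists all $m$ points with their labels. This completes the proof of Theorem 1. ■

## 3. Comparison with the Original Setting

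Von Luxburg et al. introduce the rotation region through figures. It is swept out by the hyperplanes through the origin that stay inside the margin over the data domain. Enlarging the region cannot decrease $r$ or $r+l$. To see that our definition does not weaken the result, it therefore suffices to check that their region contains ours.

Let $d\ge2$, so that there is something to rotate, and suppose $|\langle\omega,z_i\rangle|<\rho$. The case $z_i=0$ is trivial. Otherwise map $E$ linearly onto the unit ball. Then $z_i$ becomes a unit vector $z$, and $\langle\omega,\cdot\rangle$ becomes $\langle f,\cdot\rangle$ for some $f$. Choose a subspace $U$ of dimension $d-2$ orthogonal to $z$ and $f$. Inside the ball, the hyperplane $\mathbb Rz+U$ consists of points $tz+u$ with $|t|\le1$ and $u\in U$, and these satisfy $|\langle f,tz+u\rangle|<\rho$. Its preimage contains $x_i$ and stays inside the margin, as required.

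The theorem also holds if $r$ counts all patterns in the slab $|\langle\omega,x\rangle|<\rho$. For this it suffices that every $x_i$ lies in $E$, since then $|\langle\omega,x_i\rangle|\le|\langle\omega,z_i\rangle|$. For the ball this is the definition of $R$. For the ellipsoid, $\sum_j(x_i^{(j)})^2/\lambda_j$ is a diagonal entry of the orthogonal projection $X(X^\top X)^{-1}X^\top$, and so is at most 1. This also reproves Proposition 4 of the original paper.

## 4. Conclusions

Two codes achieve all five compression coefficients. The main one, $C_2$, needs only the ordering of labelings by margin, inequality (2), and the volume comparison in Proposition 3.

The proof also improves the bounds. In $n_1$, the constant $\pi$ can be replaced by 2. In $n_2$, the ceilings and all eigenvalues $\lambda_j\le\rho^2/2$ can be dropped when $m\ge4$. In $C_3$ and $C_4$, which charge $\log m$ bits per support vector, the codebook and error terms are unnecessary. We do not claim that the lists can be built efficiently, but model selection only requires evaluating the coefficients.
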